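\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setenumerate{wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathsf d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\sU}{\mathsf U}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title{\bf Instrumental variable regression below the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a linear contrast of an instrumental variable coefficient when noise prevents spectral methods from locating any covariate factor or instrument factor. The dimensions are proportional to the sample size $n$, and the factors are fixed in number and comparable in strength.
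Suppose that fourth moments are bounded and that the two noises are uncorrelated with each other and with the clean data. Then every contrast is estimable at rate $n^{-1/2}$, for any fixed noise to signal ratios $\nu_X,\nu_W\ge1$ and any fixed positive canonical correlations $\rho_1,\dots,\rho_k$. For a contrast known to be identified by clean data, and ratios above a constant, the minimax absolute error has order
$\min\{1,(n\nu_X)^{-1/2}\prod_{j\le k}(\nu_X\nu_W/\rho_j^2)\}$.
For Gaussian data with large isotropic noise of known variance, we show that finitely many noncommutative moments determine, up to constants, which factor designs can be told apart. In that model, with a common ratio $\nu$ and canonical correlations bounded below, an arbitrary contrast can be estimated uniformly consistently if and only if $n\gg\nu^{4k}$. With $k$ instrument factors, the exponent is locally $2k+O(1)$ at almost every design whose instruments are a rotated copy of the covariates, but only $4\log_2k+O(1)$ at almost every unrestricted design.
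\end{abstract}

\section{Introduction and related work}

An economist with many noisy measurements of a few latent covariates and instruments typically extracts factors and then runs two stage least squares. The first step needs the factors to stand out from the noise. When the dimension is proportional to the sample size, there is a noise level past which sample principal components are asymptotically orthogonal to the true loadings (Baik, Ben Arous and P\'ech\'e, 2005; Paul, 2007). Sample canonical correlations have a similar threshold (Bao, Hu, Pan and Zhou, 2019).

Meza and Singh (2025) analyze spectrally regularized two stage least squares when the covariate factors and instrument factors are misaligned. Their error bound vanishes only if both noise to signal ratios vanish. They ask how noise, strength and alignment together determine the best possible accuracy, and which components of the coefficient cannot be learned. They suggest that a component is lost once its canonical correlation falls below the spectral threshold. We take up both questions for linear contrasts, in the regime where the noise dominates every factor.

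We keep their low rank structure and drop the requirement of low noise. In exchange, we assume independent and identically distributed observations, proportional dimensions, a fixed number of factors of comparable strength, and two noises that are uncorrelated with each other and with the clean data.

Our first contribution is the minimax rate. Under fourth moment bounds, every contrast is estimable at rate $n^{-1/2}$ for any fixed noise level and any fixed positive alignment. The spectral threshold is therefore no barrier to estimating a contrast. If the contrast is known to be identified by clean data, and both noise to signal ratios exceed a constant, the minimax absolute error has order
\[
\min\Big\{1,\ \frac1{\sqrt{n\nu_X}}\prod_{j=1}^k\frac{\nu_X\nu_W}{\rho_j^2}\Big\}.
\]
Each factor multiplies the error by its own penalty, so all the canonical correlations matter.

Our second contribution describes the information in the data at every design. For Gaussian data with large isotropic noise of known variance, and loadings of unknown orientation, two designs can be distinguished when one of finitely many moments differs by a large multiple of $n^{-1/2}$. They cannot be distinguished when all these moments differ by a small multiple. The moments are indexed by words in two matrices, one for the covariates and one for the instruments. This yields a confidence set that is optimal at each design, up to constants in the radius of the moment neighborhood.

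Our third contribution shows that misalignment can help. Take the Gaussian model with $k$ factors on each side, a common noise to signal ratio $\nu$, and canonical correlations bounded below. In the worst case an arbitrary contrast requires $n\gg\nu^{4k}$. When the instruments are a rotated copy of the covariates, almost every design still has local exponent $2k+O(1)$. Without that restriction, almost every design has local exponent $4\log_2k+O(1)$.

We add to the literature on factor based instruments and regressors (Bai and Ng, 2010; Agarwal and Singh, 2021; Meza and Singh, 2025). Those analyses estimate the factors consistently, as does the theory for weaker loadings in Bai and Ng (2023). Zhu (2019) and Chernozhukov, Hansen, Liao and Zhu (2023) study inference without strong factors in low rank models that have no noisy instruments. For $k=1$, our minimax rate is the familiar rate for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The new difficulty for $k\ge2$ is that the other endogenous regressors cannot be located.

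We also add to the literature on spiked matrices. Onatski, Moreira and Hallin (2013) and Perry, Wein, Bandeira and Moitra (2018) study detection below the threshold. Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) find spectral thresholds for correlated views. Those papers detect or recover spikes. In our problem both hypotheses are far from pure noise, because the outcome is correlated with the factors, so comparing each with pure noise is not enough.

Finally, we build on the method of moments. Our unbiased statistics follow Kong and Valiant (2018), who estimate explained variance from clean covariates and prove lower bounds for that problem. Fitting a feasible parameter to noisy moments follows Wu and Yang (2020), and the modulus of continuity follows Donoho and Liu (1991). Moment order governs sample complexity in orbit recovery (Abbe, Pereira and Singer, 2018; Bandeira, Niles-Weed and Rigollet, 2020); see also Balanov, Bendory and Edidin (2026). In orbit recovery the unknown transformation is redrawn for each observation, whereas ours is shared by the whole sample and has growing dimension. Words of logarithmic length are known to identify generic hidden Markov models (Huang, Ge, Kakade and Dahleh, 2016). Our third contribution turns a similar algebraic fact into upper and lower bounds on risk.

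Section~\ref{sec:model} states the model and Section~\ref{sec:algo} the estimators. Sections~\ref{sec:upper} and~\ref{sec:lower} give upper and lower bounds. Section~\ref{sec:phase} compares regimes, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

\section{Factors buried in noise}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudo-inverse, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. Fix integers $\ell\ge k\ge1$ and a number $K\ge8k$. Unless we say otherwise, constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(k,\ell,K)$. Throughout, $n$ exceeds such a constant. All other parameters may vary with $n$.

\subsection{Instrumental variable model}

We observe $n$ independent copies of $(Y,Z_X,Z_W)\in\R\times\R^p\times\R^q$. All variables have mean zero, and
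\[
Y=X^\top\beta_0+\varepsilon,\qquad \E(W\varepsilon)=0,\qquad Z_X=X+H_X,\qquad Z_W=W+H_W .
\]
Let $\Sigma_X$ and $\Sigma_W$ be the covariances of $X$ and $W$. Let $\beta^*$ be the projection of $\beta_0$ onto $\Col(\Sigma_X)$, which is the minimal norm coefficient. For a given unit vector $c$, the target is
\[
\tau=c^\top\beta^* .
\]
We call $c$ \emph{identified} if $c\in\Col(\Sigma_X)$. With relevant instruments, these are exactly the contrasts for which clean data determine $c^\top\beta_0$.

\subsection{Main assumptions: Few factors, large noise}

\begin{assumption}[Few factors]\label{a:signal}
The ratios $p/n$ and $q/n$ lie in $[1/K,K]$. The matrices $\Sigma_X$ and $\Sigma_W$ have ranks $k$ and $\ell$, with nonzero eigenvalues in $[1/K,K]$. The canonical correlations $\rho_1\ge\dots\ge\rho_k$ between $X$ and $W$ are positive, and $\|\beta^*\|\le K$.
\end{assumption}

The noise levels are known numbers $\nu_X,\nu_W\ge1$. We use one of two noise conditions.

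\begin{assumption}[General noise]\label{a:noise}
The noises $H_X$ and $H_W$ are uncorrelated with each other and with $(Y,X,W)$. For all unit vectors $a$ and $b$, the variables $Y$, $a^\top Z_X/\sqrt{\nu_X}$ and $b^\top Z_W/\sqrt{\nu_W}$ have fourth moments at most $16K^2$.
\end{assumption}

The covariance within each noise vector is unknown and need not be diagonal.

\begin{assumption}[Gaussian model]\label{a:gauss}
The vector $(Y,X,W)$ is Gaussian, with $\operatorname{Var}(Y)\le K$ and $\operatorname{Var}(Y\mid X,W)\ge1/K$. The noises $H_X\sim N(0,\nu_XI_p)$ and $H_W\sim N(0,\nu_WI_q)$ are independent of it and of each other.
\end{assumption}

Assumptions~\ref{a:signal} and~\ref{a:gauss} imply Assumption~\ref{a:noise}. Under them, the noise to signal ratios of Meza and Singh (2025) have orders $\nu_X$ and $\nu_W$. Once these exceed a constant, every factor is below the spectral threshold.

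\subsection{Designs}

In the Gaussian model, write $(Y,X,W)=(y^\top\xi,\Lambda_X\xi,\Lambda_W\xi)$ with $\xi\sim N(0,I_d)$ and $d=k+\ell+1$. The \emph{design} is
\[
\theta=(u,y,A,B),\qquad u=\Lambda_X^\top c,\qquad A=\Lambda_X^\top\Lambda_X,\qquad B=\Lambda_W^\top\Lambda_W .
\]
It has fixed dimension and is defined up to a rotation of $\R^d$. The nonzero eigenvalues of $A$ and $B$ are the factor strengths. The $\rho_j$ are the cosines of the principal angles between $\Col(A)$ and $\Col(B)$. Moreover $u^\top A^\dagger u\le1$, with equality exactly when $c$ is identified.

Write $\beta^*=\Lambda_X\phi$ with $\phi\in\Col(A)$. The moment condition reads $By=BA\phi$, and $BA$ has rank $k$. Hence
\begin{equation}\label{e:tau}
\phi=(BA)^\dagger By,\qquad \tau=\tau(\theta)=u^\top\phi,\qquad \|\beta^*\|^2=\phi^\top A\phi .
\end{equation}
Let $\Theta$ be the set of designs allowed by Assumptions~\ref{a:signal} and~\ref{a:gauss}.

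The design omits the orientation of the loadings. Let $\bar P_\theta$ be the law of the sample when
\[
\Lambda_X=cu^\top+O_X(A-uu^\top)^{1/2},\qquad \Lambda_W=O_WB^{1/2},
\]
where $O_X$ and $O_W$ are independent uniform orthonormal $d$-frames in $c^\perp$ and $\R^q$, drawn once for the whole sample. This is a mixture of laws that all have design $\theta$.

\section{Estimation without factor recovery}\label{sec:algo}

\begin{definition}[Chain average]
Let $N_1,\dots,N_m$ be matrix valued functions of one observation. Their chain average is
$\binom nm^{-1}\sum_{i_1<\dots<i_m}N_1(i_1)\cdots N_m(i_m)$. It is unbiased for $\E N_1\cdots\E N_m$.
\end{definition}

\subsection{Cross moments}

Set $z_X=Z_X/\sqrt{\nu_X}$ and $z_W=Z_W/\sqrt{\nu_W}$. Under Assumption~\ref{a:noise}, the matrices
\[
\Pi=\E(z_Wz_X^\top),\qquad R=\E\{z_W\,(c^\top z_X,\ Y)\}
\]
are free of noise covariances, and $R=\Pi\,(c,\sqrt{\nu_X}\beta^*)$. Let $x_1,\dots,x_k$ be the nonzero eigenvalues of $\Pi^\top\Pi$, in decreasing order. Assumption~\ref{a:signal} gives $x_j\asymp\rho_j^2/(\nu_X\nu_W)$ and $x_j\le K^2$. The corresponding orthonormal eigenvectors span $\Col(\Sigma_X)$. Let $v_j\in\R^2$ contain the inner products of the $j$th eigenvector with $c$ and $\sqrt{\nu_X}\beta^*$. Define $M_t=\sum_jx_j^tv_jv_j^\top$. Then
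\begin{equation}\label{e:M}
M_t=R^\top(\Pi\Pi^\top)^{t-1}R\quad(t\ge1),\qquad
M_0=\begin{pmatrix}\|\Sigma_X^\dagger\Sigma_Xc\|^2&\sqrt{\nu_X}\,\tau\\ \sqrt{\nu_X}\,\tau&\nu_X\|\beta^*\|^2\end{pmatrix}.
\end{equation}
For $t\ge1$, $M_t$ is a product of $2t$ expectations. Let $\widehat M_t$ be the corresponding chain average. Running partial sums compute it in $O\{n(p+q)\}$ operations. It remains to extrapolate to $t=0$.

\begin{definition}[Cross moment estimator]\label{d:cross}
Consider candidates $(x_j',v_j')_{j\le k}$ with $x_j'\in(0,K^2]$ and $v_j'\in\R^2$. If $c$ is known to be identified, impose $\sum_j(v_{j1}')^2=1$ and set $\eta=1/2$. Otherwise set $\eta=1$. Choose a candidate that minimizes
\[
\Big(n^{-1/2}+\max_{1\le t\le2k}\Big\|\widehat M_t-\sum_j(x_j')^tv_j'v_j'^\top\Big\|\Big)\Big/(x_1'\cdots x_k')^{\eta}
\]
within a factor of two. Let $\widehat\tau$ be $\nu_X^{-1/2}\sum_jv_{j1}'v_{j2}'$, clipped to $[-K,K]$.
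\end{definition}

The denominator penalizes weakly aligned candidates. Because of it, the estimator needs no knowledge of the $\rho_j$.

\subsection{Word moments}

Known noise covariances make more moments available. A \emph{word} $w$ is a string in two letters, possibly empty, of length $|w|$. Write $w(A,B)$ for the corresponding matrix product. Define the $2\times2$ matrices
\[
m_w(\theta)=U^\top w(A/\nu_X,B/\nu_W)\,U,\qquad U=(u/\sqrt{\nu_X},\ y),
\]
and the moment distance
\[
\dist(\theta,\theta')=\max_{|w|\le L}\|m_w(\theta)-m_w(\theta')\| .
\]
Here $L\ge4k$ depends only on $(k,\ell)$ and is fixed in Lemma~\ref{l:words}. The cross moment $M_t$ is $m_w$ for $w=B(AB)^{t-1}$.

Each $m_w$ is a product of expectations. Stack $z=(Y,z_X,z_W)$ and set $N=zz^\top-\operatorname{diag}(0,I_p,I_q)$. Let $P_A$ and $P_B$ project onto the last two blocks, and let $E^\top z=(c^\top z_X,Y)^\top$. For $w=w_1\cdots w_s$,
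\[
m_w=E^\top(\E N)P_{w_1}(\E N)\cdots P_{w_s}(\E N)E .
\]
Let $\widehat m_w$ be the corresponding chain average.

\begin{definition}[Word moment estimator]\label{d:word}
Given a model $\Theta_0\subset\Theta$, let $\widehat\theta\in\Theta_0$ minimize
$\widehat\dist(\theta')=\max_{|w|\le L}\|\widehat m_w-m_w(\theta')\|$ within $n^{-1/2}$. Estimate $\tau$ by $\tau(\widehat\theta)$.
\end{definition}

In both definitions, the near minimizer can be chosen measurably from a countable dense set.

\section{Upper bounds on estimation error}\label{sec:upper}

Our first main result holds at every noise level.

\begin{theorem}[Estimation at the parametric rate]\label{t:upper}
Under Assumptions~\ref{a:signal} and~\ref{a:noise}, let $\Delta=\prod_{j=1}^k(\nu_X\nu_W/\rho_j^2)$. The cross moment estimator satisfies
\[
\E|\widehat\tau-\tau|\lesssim
\begin{cases}
\min\{1,\ \Delta/\sqrt{n\nu_X}\}&\text{if $c$ is known to be identified},\\
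\min\{1,\ \Delta^2/\sqrt{n\nu_X}\}&\text{for arbitrary $c$}.
\end{cases}
\]
\end{theorem}

In the Gaussian model, $\rho_j/\sqrt{\nu_X\nu_W}$ has the order of the $j$th population canonical correlation between $Z_X$ and $Z_W$. The theorem gives the rate $n^{-1/2}$ whenever these are fixed and positive, however far below the spectral threshold they lie.

\begin{theorem}[Estimation of the design]\label{t:design}
Under Assumptions~\ref{a:signal} and~\ref{a:gauss}, with true design $\theta\in\Theta_0$, there is a constant $C_1$ such that $\E\,\widehat\dist(\theta)^2\le C_1^2/n$. Consequently $\E\,\dist(\widehat\theta,\theta)^2\lesssim1/n$.
\end{theorem}

\section{Lower bounds on estimation error}\label{sec:lower}

\subsection{The moments exhaust the data}

Our second main result is a converse to Theorem~\ref{t:design}.

\begin{theorem}[Indistinguishable designs]\label{t:tv}
For all $\theta,\theta'\in\Theta$,
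\[
\TV(\bar P_\theta,\bar P_{\theta'})\lesssim\sqrt n\,\dist(\theta,\theta')+\min(n,\nu_X,\nu_W)^{-1/2}.
\]
\end{theorem}

Neither law needs to be close to pure noise, and the two designs need not be close as parameters. By Le Cam's two point argument, there is a constant $C_0$ with the following property. If $n,\nu_X,\nu_W\ge C_0$, then
\begin{equation}\label{e:lecam}
\dist(\theta,\theta')\le\frac1{C_0\sqrt n}\quad\Longrightarrow\quad
\inf_{\widetilde\tau}\sup\E|\widetilde\tau-\tau|\ge\frac{|\tau(\theta)-\tau(\theta')|}4 ,
\end{equation}
where the supremum is over Gaussian laws with design $\theta$ or $\theta'$.

\subsection{The minimax rate}

\begin{theorem}[Minimax rate for identified contrasts]\label{t:minimax}
Let $1\ge r_1\ge\dots\ge r_k>0$ and $n,\nu_X,\nu_W\ge C_0$. Let $\mathcal P$ contain the laws satisfying Assumptions~\ref{a:signal} and~\ref{a:noise} for which $c$ is identified and $r_j/K\le\rho_j\le r_j$ for all $j$. Then
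\[
\inf_{\widetilde\tau}\sup_{\mathcal P}\E|\widetilde\tau-\tau|
\asymp\min\Big\{1,\ \frac1{\sqrt{n\nu_X}}\prod_{j=1}^k\frac{\nu_X\nu_W}{r_j^2}\Big\}.
\]
The same holds with Assumption~\ref{a:gauss} in place of Assumption~\ref{a:noise}.
\end{theorem}

Thus the cross moment estimator is rate optimal for every alignment profile at once. Gaussianity and known noise covariances do not improve this worst case rate.

\subsection{Optimality at each design}

For a model $\Theta_0\subset\Theta$, define the local modulus and a confidence set by
\begin{align*}
\omega_\theta(\epsilon)&=\sup\{|\tau(\theta')-\tau(\theta)|:\theta'\in\Theta_0,\ \dist(\theta,\theta')\le\epsilon\},\\
\widehat{\mathcal C}&=\{\tau(\theta'):\theta'\in\Theta_0,\ \widehat\dist(\theta')\le C_1/\sqrt{\alpha n}\}.
\end{align*}

\begin{corollary}[Confidence sets]\label{c:ci}
Suppose Assumptions~\ref{a:signal} and~\ref{a:gauss} hold, $\alpha\in(0,1/3)$, and $n,\nu_X,\nu_W\ge C/\alpha^2$. Let $\theta\in\Theta_0$.
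\begin{enumerate}
\item Under every law with design $\theta$, with probability at least $1-\alpha$, the set $\widehat{\mathcal C}$ contains $\tau$ and has diameter at most $2\omega_\theta(2C_1/\sqrt{\alpha n})$.
\item Every confidence set with coverage at least $1-\alpha$ throughout $\Theta_0$ has diameter at least $\frac12\omega_\theta\{\alpha/(C\sqrt n)\}$ with $\bar P_\theta$-probability at least $1-3\alpha$.
\end{enumerate}
\end{corollary}

The constants do not depend on the $\rho_j$, so coverage is robust to weak alignment.

\section{How much noise can be tolerated}\label{sec:phase}

In this section, Assumptions~\ref{a:signal} and~\ref{a:gauss} hold, $\nu_X=\nu_W=\nu$, and $c$ need not be identified.

\begin{theorem}[Worst case threshold]\label{t:threshold}
Let $\nu=\nu_n$ and $\Theta_0=\{\theta\in\Theta:\rho_k\ge1/K\}$. The minimax absolute error over $\Theta_0$ tends to zero if and only if $\nu^{4k}/n\to0$.
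\end{theorem}

To study typical designs, take $\ell=k$ and write $A=FF^\top$, $B=GG^\top$ and $u=Fa$ with $a\in\R^k$. The \emph{unrestricted model} has $F,G\in\R^{(2k+1)\times k}$ and $y\in\R^{2k+1}$. The \emph{aligned model} has $G=F\in\R^{(k+1)\times k}$ and $y\in\R^{k+1}$, so its instruments are a rotated copy of its covariates. In each model the parameters range over the open set where $\|a\|<1$ and the inequalities on the design in Assumptions~\ref{a:signal} and~\ref{a:gauss} are strict.

\begin{theorem}[Benefit of misalignment]\label{t:generic}
Let $\ell=k\ge3$. Set $D_\pm=2\log_2k\pm4$ in the unrestricted model and $D_\pm=k\pm2$ in the aligned model. For Lebesgue almost every parameter of either model, every sufficiently small neighborhood $\mathcal N$ of it in that model, and all $n,\nu\ge C_0$,
\[
\min\Big\{1,\frac{\nu^{D_-}}{\sqrt n}\Big\}\lesssim\inf_{\widetilde\tau}\sup_{\mathcal N}\E|\widetilde\tau-\tau|\lesssim\frac{\nu^{D_+}}{\sqrt n}.
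\]
The supremum is over laws with design in $\mathcal N$, and the constants may depend on $\mathcal N$. The word moment estimator, fitted over the whole model, attains the upper bound.
\end{theorem}

The table summarizes these results when the canonical correlations are bounded below.

\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Sample size needed for consistency\\
\midrule
Arbitrary contrast, worst case & $n\gg\nu^{4k}$\\
Identified contrast, worst case & $n\gg\nu^{4k-1}$\\
Near almost every aligned design & $n\gg\nu^{2k+O(1)}$\\
Near almost every unrestricted design & $n\gg\nu^{4\log_2k+O(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Why misalignment helps]
Each letter in a word costs a factor $\nu$ in accuracy. If $A=B$, the words of length at most $s$ give $O(s)$ moments. For generic $A$ and $B$ they give of order $2^s$ moments, so short words suffice. The gain comes from the failure of $A$ and $B$ to commute. Small canonical correlations remain costly, by Theorem~\ref{t:minimax}. The two ranges of exponents in Theorem~\ref{t:generic} are disjoint for $k\ge14$.
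\end{remark}

\section{Discussion}\label{sec:disc}

Under our assumptions, a causal contrast can be estimated long after the factors have disappeared from the spectrum. In the Gaussian model with large noise, its difficulty reduces to a moment problem of fixed dimension.

Several limitations remain. We estimate contrasts and make no claim about $\|\widehat\beta-\beta^*\|$, the loss in Meza and Singh (2025). Unlike them, we exclude correlation between covariate noise and instrument noise. The lower bounds need noise above an unspecified constant, so they do not describe the threshold itself. For arbitrary contrasts we find the exact consistency boundary but no closed form rate. The constants grow with the number of factors, the fitting step is nonconvex although its dimension is fixed, and we have not assessed the estimators by simulation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
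Abbe, E., Pereira, J. and Singer, A. (2018). Estimation in the group action channel. \emph{ISIT}.

Agarwal, A. and Singh, R. (2021). Causal inference with corrupted data. arXiv:2107.02780.

Bai, J. and Ng, S. (2010). Instrumental variable estimation in a data rich environment. \emph{Econometric Theory} 26.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235.

Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.

Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. \emph{Ann. Statist.} 47.

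Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14.

Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. \emph{Ann. Statist.} 51.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Huang, Q., Ge, R., Kakade, S. and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. \emph{IEEE Trans. Signal Process.} 64.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

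Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46.

Procesi, C. (1976). The invariant theory of $n\times n$ matrices. \emph{Adv. Math.} 19.

Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

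Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\par}

\appendix
\section{Proofs}

\subsection{Three lemmas}

\begin{lemma}[Variance of a chain average]\label{l:chain}
Let $m\le C$. Suppose each $N_j$ has at most $Cn$ rows and columns, and $\E(a^\top N_jb)^2\le C$ for all unit vectors $a,b$. Then every entry of the chain average has variance $\lesssim1/n$.
\end{lemma}

\begin{proof}
Split each factor into its mean and its centered part, and expand. Consider the term in which a given set of $s\ge1$ positions is centered. An entry of this term has the form $\sum_I\pi_Ih(I)$, where $I$ runs over increasing $s$-tuples of observations. The weights are nonnegative, sum to one, and satisfy $\pi_I\le\binom n{m-s}/\binom nm\lesssim n^{-s}$. Distinct tuples give uncorrelated $h(I)$, since an observation that occurs in only one of them can be integrated out.

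Evaluate the product $h(I)$ from right to left. Each mean has operator norm $\lesssim1$. Each centered factor is independent of the vector it acts on, and multiplies its expected squared norm by at most $Cn$, as one sees by summing over rows. The leftmost centered factor is paired with a bounded deterministic vector, so it costs only a constant. Thus $\E h(I)^2\lesssim n^{s-1}$, and the term has variance $\lesssim n^{-s}n^{s-1}$. There are fewer than $2^m$ such terms.
\end{proof}

\begin{lemma}[Extrapolation]\label{l:extra}
Let $x_1,\dots,x_{2k}\in(0,K^2]$, $v_j\in\R^2$ and $\sigma_j\in\{-1,1\}$. Set $D_t=\sum_j\sigma_jx_j^tv_jv_j^\top$. If $\|D_t\|\le\epsilon$ for $1\le t\le2k$, then
\[
\|D_0\|\lesssim\frac{\epsilon}{x_1\cdots x_{2k}},\qquad |\det D_0|\lesssim\frac{\epsilon^2}{x_1\cdots x_{2k}} .
\]
\end{lemma}

\begin{proof}
Set $\chi(z)=\prod_j(1-zx_j)$ and
\[
\Phi(z)=\sum_j\sigma_j\frac{zx_j}{1-zx_j}v_jv_j^\top .
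\]
Then $\chi\Phi$ is a polynomial of degree at most $2k$. So is $\chi\det\Phi$, because the Cauchy--Binet formula gives
\[
\det\Phi(z)=\sum_{i<j}\sigma_i\sigma_j\det(v_i,v_j)^2\frac{z^2x_ix_j}{(1-zx_i)(1-zx_j)} .
\]
Since $\Phi(\infty)=-D_0$, the coefficients of $z^{2k}$ in these polynomials are $-D_0\prod_jx_j$ and $\det D_0\prod_jx_j$. Now compute the same coefficients from the expansion $\Phi(z)=\sum_{t\ge1}D_tz^t$ at zero. They involve only $D_1,\dots,D_{2k}$ and the bounded coefficients of $\chi$. They are therefore $O(\epsilon)$ and $O(\epsilon^2)$.
\end{proof}

\begin{lemma}[Reduction of long words]\label{l:words}
There is an integer $L\ge4k$, depending only on $(k,\ell)$, such that each word $w$ of length $L+1$ satisfies an identity
\[
w(A,B)=\sum_{|v|\le L}g_{w,v}(A,B)\,v(A,B)
\]
for all $2d\times2d$ matrices $A,B$. Here $g_{w,v}$ is a scalar polynomial in the entries, homogeneous of degree $L+1-|v|$.
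\end{lemma}

\begin{proof}
Work over the ring of real polynomials in the entries of $A$ and $B$. The words of length at most $s$ generate a submodule of the free module of $2d\times2d$ matrices. By Hilbert's basis theorem, this increasing chain of submodules is eventually constant. Take $L\ge4k$ beyond that point, and keep the homogeneous part of degree $L+1$ in each resulting identity.
\end{proof}

Explicit values of $L$ follow from the trace identities in Procesi (1976). We use only its existence.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\epsilon=n^{-1/2}$. Let $\delta$ and $\delta'$ be the maximal moment errors in Definition~\ref{d:cross} for the truth and for the selected candidate. Put $P=\prod_jx_j$ and $P'=\prod_jx_j'$, so that $1/P\asymp\Delta$. By the Cauchy--Schwarz inequality and Assumption~\ref{a:noise}, Lemma~\ref{l:chain} applies and gives $\E\delta^2\lesssim\epsilon^2$.

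Apply Lemma~\ref{l:extra} to the true and selected atoms, with opposite signs and tolerance $\delta+\delta'$. By \eqref{e:M}, the off-diagonal entry of $D_0$ is $\sqrt{\nu_X}$ times the error before clipping. For arbitrary $c$, use the bound on $\|D_0\|$. For identified $c$, the first diagonal entry of $D_0$ is zero, so the squared off-diagonal entry equals $|\det D_0|$. In both cases,
\[
\sqrt{\nu_X}\,|\widehat\tau-\tau|\lesssim\frac{\delta+\delta'}{(PP')^\eta}
\le\frac{\delta+\epsilon}{\epsilon P^\eta}\cdot\frac{\delta'+\epsilon}{(P')^\eta}
\le\frac{2(\delta+\epsilon)^2}{\epsilon P^{2\eta}} .
\]
The last step holds because the truth is a candidate. Take expectations. Clipping also gives $|\widehat\tau-\tau|\le2K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:design}]
The vector $z$ is Gaussian with covariance of bounded norm. Lemma~\ref{l:chain} therefore applies to each of the finitely many $\widehat m_w$. Finally, $\dist(\widehat\theta,\theta)\le2\widehat\dist(\theta)+n^{-1/2}$.
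\end{proof}

\subsection{Total variation bound}

\begin{proof}[Proof of Theorem~\ref{t:tv}]
Put $\lambda=K/\min(\nu_X,\nu_W)$. We may assume that $\lambda$ is below any prescribed constant, since otherwise the claim is trivial. Primes refer to $\theta'$. The argument has six steps.
\begin{enumerate}
\item \textbf{Standard form.}
The component of $y$ orthogonal to $\Col(A)+\Col(B)$ has squared length at least $1/K$. Shorten it so that its squared length drops by $1/K$, and call the resulting vector $y_*$. We may then generate $Y$ as $y_*^\top\xi$ plus independent $N(0,1/K)$ noise. Set
\[
\sU=(u/\sqrt{\nu_X},\ \sqrt K\,y_*),\qquad \sA=(A-uu^\top)/\nu_X,\qquad \sB=B/\nu_W .
\]
Then $\sA$ and $\sB$ are positive semidefinite with norm at most $\lambda$. Separate $c^\top Z_X$ from the other $p_1=p-1$ coordinates of $Z_X$, put $p_2=q$, and rescale. The sample becomes
\begin{equation}\label{e:std}
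\big(\Xi\sU,\ \ \Xi\sA^{1/2}O_1^\top,\ \ \Xi\sB^{1/2}O_2^\top\big)+H .
\end{equation}
Here $\Xi\in\R^{n\times d}$ and $H$ are standard Gaussian, and $O_a$ is a uniform frame in $\R^{p_a}$. All are independent.

\item \textbf{Long words.}
Let $\delta_s=\max_{|w|=s}\|\sU^\top w(\sA,\sB)\sU-\sU'^\top w(\sA',\sB')\sU'\|$. Expanding $A-uu^\top$ shows that each entry of $\sU^\top w(\sA,\sB)\sU$ is a fixed polynomial in the bounded entries of the $m_v(\theta)$ with $|v|\le|w|$. Hence $\delta_s\lesssim\dist(\theta,\theta')$ for $s\le L$.

For $s>L$, apply Lemma~\ref{l:words} to the first $L+1$ letters, at the matrices $\sA\oplus\sA'$ and $\sB\oplus\sB'$. The coefficients are the same for both blocks, so $\delta_s\le C\sum_{j=1}^{L+1}\lambda^j\delta_{s-j}$. Fix a constant $C_2\ge1$. For small $\lambda$, the sum $S=\sum_sC_2^s\delta_s$ is finite because $\delta_s\lesssim\lambda^s$, and the recursion gives $S\le\sum_{s\le L}C_2^s\delta_s+S/2$. Therefore
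\begin{equation}\label{e:sum}
\sum_{s\ge0}C_2^s\delta_s\lesssim\dist(\theta,\theta').
\end{equation}

\item \textbf{Gaussian loadings.}
Let $Q(\sU,\sA,\sB)$ be the law of \eqref{e:std} with $O_a$ replaced by $V_a/\sqrt{p_a}$, where $V_a$ is standard Gaussian. Couple the two through $V_a=O_a(V_a^\top V_a)^{1/2}$. The expected squared Frobenius distance between the signals is at most
\[
n\lambda\sum_{a=1}^2\E\big\|(V_a^\top V_a/p_a)^{1/2}-I\big\|_F^2\le n\lambda\sum_{a=1}^2\E\big\|V_a^\top V_a/p_a-I\big\|_F^2\lesssim\lambda .
\]
The total variation between two Gaussians with identity covariance is at most the distance between their means. So the replacement costs $O(\sqrt\lambda)$.

\item \textbf{A signal with $\sU=0$ is invisible.}
We use the truncated second moment method, as in Perry et al.\ (2018). Under $Q(0,\sA,\sB)$, given $\Xi$, the columns of the last two blocks are independent with covariances $I+\Omega_1$ and $I+\Omega_2$. Here $\Omega_1=\Xi\sA\Xi^\top/p_1$ and $\Omega_2=\Xi\sB\Xi^\top/p_2$. Restrict to $\|\Xi\|^2\le4n$, which fails with probability at most $Ce^{-n/C}$ and ensures $\|\Omega_a\|\le1/2$. For two such values $\Xi$ and $\widetilde\Xi$, the product of the likelihood ratios against pure noise has null expectation
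\[
\prod_{a=1}^2\det(I-\Omega_a\widetilde\Omega_a)^{-p_a/2}\le\exp\big(C\lambda^2\|\Xi^\top\widetilde\Xi\|_F^2/n\big).
\]
Given such a $\Xi$, and for an independent standard Gaussian $\widetilde\Xi$, the variable $\|\Xi^\top\widetilde\Xi\|_F^2/n$ is stochastically below $4\chi^2_{d^2}$. The truncated second moment is thus at most $1+C\lambda^2$. It follows that
\begin{equation}\label{e:null}
\TV\{Q(0,\sA,\sB),Q(0,0,0)\}\lesssim\lambda+e^{-n/C}.
\end{equation}

\item \textbf{Interpolation.}
Work in latent dimension $2d$. For $t\in[0,\pi/2]$, set
\[
\sU_t=\begin{pmatrix}\sU\cos t\\ \sU'\sin t\end{pmatrix},\qquad \sA_+=\sA\oplus\sA',\qquad \sB_+=\sB\oplus\sB'.
\]
Let $\mathcal Z_t$ have law $Q_t=Q(\sU_t,\sA_+,\sB_+)$. The signal in $\mathcal Z_0$ is the sum of independent signals with parameters $(\sU,\sA,\sB)$ and $(0,\sA',\sB')$. Adding an independent signal cannot increase total variation. Hence the right side of \eqref{e:null} also bounds $\TV\{Q_0,Q(\sU,\sA,\sB)\}$ and $\TV\{Q_{\pi/2},Q(\sU',\sA',\sB')\}$, up to a constant. It remains to compare $Q_0$ with $Q_{\pi/2}$.

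For $J=(J_0,J_1,J_2)$ with the same shape as the data, define
\[
\varphi_t=\E e^{i\langle J,\mathcal Z_t\rangle},\qquad \psi_t=\E\big(\Xi e^{i\langle J,\mathcal Z_t\rangle}\big),\qquad
\mathcal T_J\Xi=\frac{J_1J_1^\top}{p_1}\Xi\sA_++\frac{J_2J_2^\top}{p_2}\Xi\sB_+ .
\]
Integrating out $H$, $V_1$ and $V_2$ gives
\[
\E\big(e^{i\langle J,\mathcal Z_t\rangle}\mid\Xi\big)=\exp\big\{-\tfrac12\|J\|_F^2+i\langle J_0\sU_t^\top,\Xi\rangle-\tfrac12\langle\Xi,\mathcal T_J\Xi\rangle\big\}.
\]
Gaussian integration by parts in $\Xi$ yields $\psi_t=iJ_0\sU_t^\top\varphi_t-\mathcal T_J\psi_t$. Also $\partial_t\varphi_t=i\langle J_0\dot\sU_t^\top,\psi_t\rangle$. Substitute the first identity into the second $n$ times, and note that $\mathcal T_{iJ}=-\mathcal T_J$. We obtain
\[
\partial_t\varphi_t=\E\big\{f_t(iJ,\Xi)\,e^{i\langle J,\mathcal Z_t\rangle}\big\},
\]
where $f_t$ is the real polynomial
\begin{equation}\label{e:poly}
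f_t(J,\Xi)=\sum_{|w|<n}\Big\langle J_0^\top w\Big(\frac{J_1J_1^\top}{p_1},\frac{J_2J_2^\top}{p_2}\Big)J_0,\ \dot\sU_t^\top w(\sA_+,\sB_+)\sU_t\Big\rangle+\langle J_0\dot\sU_t^\top,\mathcal T_J^n\Xi\rangle .
\end{equation}
The interpolation was chosen so that
\[
\dot\sU_t^\top w(\sA_+,\sB_+)\sU_t=\sin t\cos t\,\big\{\sU'^\top w(\sA',\sB')\sU'-\sU^\top w(\sA,\sB)\sU\big\},
\]
which has norm at most $\delta_{|w|}$.

\item \textbf{From the Fourier transform to total variation.}
Replace each monomial $J^\gamma$ in \eqref{e:poly} by the Hermite polynomial $\mathrm{He}_\gamma(H)$, and call the result $S_t$. Expansions in the latent noise are also used by Sohn and Wein (2025). Since $\E\{\mathrm{He}_\gamma(H)e^{i\langle J,H\rangle}\}=(iJ)^\gamma\E e^{i\langle J,H\rangle}$, we have $\partial_t\varphi_t=\E(S_te^{i\langle J,\mathcal Z_t\rangle})$. By uniqueness of Fourier transforms,
\[
Q_{\pi/2}(\cdot)-Q_0(\cdot)=\int_0^{\pi/2}\E\{S_t\mathbf 1(\mathcal Z_t\in\cdot)\}\,dt,\qquad
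\TV(Q_0,Q_{\pi/2})\le\frac\pi2\sup_t\|S_t\|_{L^2}.
\]
Let $\Gamma=(\Gamma_0,\Gamma_1,\Gamma_2)$ have independent standard complex Gaussian entries, independent of $\Xi$. Both $\{\mathrm{He}_\gamma(H)\}$ and $\{\Gamma^\gamma\}$ are orthogonal families with squared norms $\gamma!$. Hence $\|S_t\|_{L^2}=\|f_t(\Gamma,\Xi)\|_{L^2}$, which is the isometry of Bargmann (1961). The transposes in \eqref{e:poly} are not conjugated.

For columns $g,g'$ of $\Gamma_0$, equal or not, and a fixed complex matrix $M$,
\[
\E|g^\top Mg'|^2\le2\|M\|_F^2\le2n\|M\|^2 .
\]
Let $\kappa=\max_{a=1,2}\|\Gamma_a\|^2/p_a$. By Gaussian concentration, the $L^m$ norm of $\|\Gamma_a\|$ is $\lesssim\sqrt n+\sqrt m$. So $\E\kappa^{2s}\le C^s$ for $s\le n$. A word of length $s$ therefore contributes $\lesssim\sqrt n\,C^s\delta_s$ to the $L^2$ norm, and there are $2^s$ such words. The last term of \eqref{e:poly} is at most $C\|\Gamma_0\|_F(2\lambda\kappa)^n\|\Xi\|_F$, whose $L^2$ norm is $\lesssim n(C\lambda)^n$. By \eqref{e:sum}, for small $\lambda$,
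\[
\TV(Q_0,Q_{\pi/2})\lesssim\sqrt n\,\dist(\theta,\theta')+e^{-n}.
\]
Adding the errors from steps 3 and 5 completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ci}]
By Theorem~\ref{t:design} and Markov's inequality, $\widehat\dist(\theta)\le C_1/\sqrt{\alpha n}$ with probability at least $1-\alpha$. On this event, every design retained in $\widehat{\mathcal C}$ is within $2C_1/\sqrt{\alpha n}$ of $\theta$. This proves the first claim.

For the second, choose $\theta'$ that attains at least half of the stated modulus. Theorem~\ref{t:tv} gives $\TV(\bar P_\theta,\bar P_{\theta'})\le\alpha$. Under $\bar P_\theta$, a valid set then contains $\tau(\theta)$ with probability at least $1-\alpha$, and contains $\tau(\theta')$ with probability at least $1-2\alpha$.
\end{proof}

\subsection{Worst case designs}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
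Theorem~\ref{t:upper} gives the upper bound. For the lower bound we construct two Gaussian designs.
\begin{enumerate}
\item \textbf{A chain of factors.}
Take unit vectors $\zeta_0,\dots,\zeta_{2k}$ with a tridiagonal Gram matrix, where $\zeta_{i-1}^\top\zeta_i=a_i$ and $a_{2j-1}=a_{2j}=r_j/4$. Set
\[
y=\zeta_0,\qquad u=\zeta_{2k},\qquad A=\sum_{j=1}^k\zeta_{2j}\zeta_{2j}^\top,\qquad B=\sum_{j=1}^k\zeta_{2j-1}\zeta_{2j-1}^\top .
\]
If $\ell>k$, add to $B$ the projection onto $\ell-k$ further orthogonal directions, which affects no moment. This defines $\theta$. Define $\theta'$ by multiplying a single $a_{i^*}$ by $1-t$, where $t\in[0,1/2]$.

\item \textbf{Membership and separation.}
Both Gram matrices have eigenvalues in $[1/2,3/2]$, so $\operatorname{Var}(Y\mid X,W)\ge1/2$. The matrices $A$ and $B$ are projections, and $u^\top A^\dagger u=1$. The canonical correlations are the singular values of $\operatorname{diag}(r_1,\dots,r_k)T$. Here $T$ is bidiagonal, and its nonzero entries equal $1/4$, except for at most one in $[1/8,1/4]$. Thus $\|T\|\le1/2$, and the entries of $T^{-1}$ are at most $8$ in absolute value. It follows that $r_j/(8k)\le\rho_j\le r_j$.

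Write $\phi=\sum_j\phi_j\zeta_{2j}$ in \eqref{e:tau}. The moment conditions are $a_2\phi_1=a_1$ and $a_{2j-1}\phi_{j-1}+a_{2j}\phi_j=0$ for $j\ge2$. Hence $\|\beta^*\|\le2\sqrt k$ and
\[
\tau=\phi_k=(-1)^{k-1}\prod_{j=1}^k\frac{a_{2j-1}}{a_{2j}} .
\]
Both designs belong to the class, and $|\tau(\theta)-\tau(\theta')|\ge t$.

\item \textbf{Moment distance.}
Divide each $\zeta_{2j}$, $j\ge1$, by $\sqrt{\nu_X}$, and each $\zeta_{2j-1}$ by $\sqrt{\nu_W}$. All Gram entries are then at most one. The off-diagonal entries are $b_1=a_1/\sqrt{\nu_W}$ and $b_i=a_i/\sqrt{\nu_X\nu_W}$ for $i\ge2$, with product
\[
P=b_1\cdots b_{2k}=4^{-2k}\sqrt{\nu_X}\prod_{j=1}^k\frac{r_j^2}{\nu_X\nu_W}.
\]
Let $i^*$ be the first index with $b_1\cdots b_{i^*}\le\sqrt P$. Then also $b_{i^*}\cdots b_{2k}\le\sqrt P$.

For $|w|\le L$, an entry of $m_w$ is a sum of boundedly many products of Gram entries. Each product follows a walk on the path $0,1,\dots,2k$, with pauses allowed and both ends in $\{0,2k\}$. Only walks that use edge $i^*$ differ between the designs. Such a walk crosses every edge, or crosses each of the edges $1,\dots,i^*$ twice, or crosses each of the edges $i^*,\dots,2k$ twice. In every case its weight is at most $P$. Hence $\dist(\theta,\theta')\lesssim tP$. Take $t=\min\{1/2,1/(C\sqrt nP)\}$ and apply \eqref{e:lecam}.\qedhere
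\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}]
We treat the two directions in turn.
\begin{enumerate}
\item \textbf{Sufficiency.}
Let $\theta,\theta'\in\Theta_0$ and $\epsilon=\dist(\theta,\theta')$. Let $D_0$ be the difference of their matrices $M_0$ in \eqref{e:M}. Since $x_j\asymp\nu^{-2}$ and $L\ge4k$, Lemma~\ref{l:extra} gives $|\det D_0|\lesssim\nu^{4k}\epsilon^2$. Also $|(D_0)_{22}|\le\nu K^2$.

To bound $(D_0)_{11}$, consider the spectral measure of $A/\nu$ at the vector $(A^\dagger)^{1/2}u$. It is carried by $k$ eigenvalues of order $1/\nu$, and its mass is $u^\top A^\dagger u=(M_0)_{11}$. For $t\ge1$, its $t$th moment is $u^\top A^{t-1}u/\nu^t$, which is an entry of a word moment. The first bound of Lemma~\ref{l:extra}, with the second coordinates of the $v_j$ set to zero, gives $|(D_0)_{11}|\lesssim\nu^{2k}\epsilon$. Therefore
\[
\{\tau(\theta)-\tau(\theta')\}^2=\frac{(D_0)_{11}(D_0)_{22}-\det D_0}{\nu}\lesssim\nu^{2k}\epsilon+\nu^{4k-1}\epsilon^2 .
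\]
By Theorem~\ref{t:design}, the risk of $\tau(\widehat\theta)$ tends to zero uniformly if $\nu^{4k}/n\to0$.

\item \textbf{Necessity.}
Let $T$ be a $k\times k$ diagonal matrix with distinct entries in $(1,2)$. Let $\zeta\in\R^k$ have positive entries and norm below one. On $(\R^k\otimes\R^2)\oplus\R e_*$, with $e_*$ a unit vector, set
\[
A=T\otimes e_1e_1^\top,\quad B=I\otimes\tfrac12(e_1+e_2)(e_1+e_2)^\top,\quad u=\zeta\otimes e_1,\quad y=\zeta\otimes e_2+e_* .
\]
Add $\ell-k$ irrelevant instrument factors as before. All canonical correlations equal $1/\sqrt2$, and $\phi=T^{-1}\zeta\otimes e_1$. The design is in $\Theta_0$, with $\tau=\zeta^\top T^{-1}\zeta$.

The map from $(T_{jj},\zeta_j^2)_{j\le k}$ to $(\zeta^\top T^s\zeta)_{s=-1}^{2k-2}$ has a nonsingular Jacobian, which is a rescaled confluent Vandermonde matrix. So there is a smooth curve $\theta_t$, not depending on $n$ or $\nu$, along which $\tau$ increases by $t$ while $\zeta^\top T^s\zeta$ stays fixed for $0\le s\le2k-2$.

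An entry of $m_w$ depends on $(T,\zeta)$ only through $\zeta^\top T^s\zeta$, where $s$ counts the letters $A$ in $w$. It can vary only if $s\ge2k-1$. Such an entry carries at least one further factor $1/\nu$. Indeed, either both of its ends are $u$, or one end is $y$ and the adjacent letter is $B$, because $Ay=0$. Hence $\dist(\theta_0,\theta_t)\lesssim t\nu^{-2k}$. By \eqref{e:lecam}, the minimax risk is $\gtrsim\min\{1,\nu^{2k}/\sqrt n\}$ when $\nu\ge C_0$. Along any subsequence on which $\nu^{4k}/n$ is bounded away from zero, $\nu\to\infty$ and the risk is bounded away from zero.\qedhere
\end{enumerate}
\end{proof}

\subsection{Typical designs}

\begin{proof}[Proof of Theorem~\ref{t:generic}]
Let $\mu_w=(u,y)^\top w(A,B)(u,y)$ be the unscaled moments. For any two designs,
\begin{equation}\label{e:scale}
\nu^{|w|}\|m_w-m_w'\|\le\|\mu_w-\mu_w'\|\le\nu^{|w|+1}\|m_w-m_w'\| .
\end{equation}
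The $\mu_w$ are polynomials in $(F,G,a,y)$, and $\tau=a^\top(G^\top F)^{-1}G^\top y$ is rational. A rational function that is nonzero at one point is nonzero almost everywhere. The examples below therefore need not obey the bounds that define the models.
\begin{enumerate}
\item \textbf{Short words span.}
We claim that, almost everywhere, the vectors $w(A,B)u$ and $w(A,B)y$ with $|w|\le s$ span the latent space, for some $s$ with $2s+2\le D_+$. One example in each model suffices.

In the unrestricted model, index the coordinates by the binary tree on $\{1,\dots,2k+1\}$ in which $j\le k$ has children $2j$ and $2j+1$. Let $y=e_1$, and let the $j$th columns of $F$ and $G$ be $e_j+e_{2j}$ and $e_j+e_{2j+1}$. For $j\le k$, the vectors $Ae_j-e_{2j}$ and $Be_j-e_{2j+1}$ involve only vertices no deeper than $j$. By induction on depth, $s=\lfloor\log_2k\rfloor+1$ works.

In the aligned model, take $s=\lfloor k/2\rfloor$ and $A=\operatorname{diag}(0,1,\dots,k)$. Let $y$ be the indicator of the first $s+1$ coordinates and $u$ the indicator of the others. Two Vandermonde determinants give the claim.

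\item \textbf{Upper bound.}
Collect a basis of these vectors in a square matrix $V$. The entries of $V^\top V$, $V^\top AV$, $V^\top BV$ and $V^\top(u,y)$ are moments of length at most $2s+1\le L$. Form $V'$ from the same words at any other design $\theta'$ in the model. By \eqref{e:scale}, these four matrices change by $O(h)$, where $h=\nu^{2s+2}\dist(\theta,\theta')$.

If $h$ is small, $V'$ is invertible. Express the two designs in the orthonormal bases $V(V^\top V)^{-1/2}$ and $V'(V'^\top V')^{-1/2}$. Each is then the same smooth function of its four matrices, so they differ by $O(h)$. The pseudo-inverse is locally Lipschitz on matrices of rank $k$. Thus \eqref{e:tau} gives $|\tau(\theta)-\tau(\theta')|\lesssim h$. If $h$ is not small, the same bound holds because $|\tau|\le K$. The constants are uniform for $\theta$ in a small neighborhood. Apply Theorem~\ref{t:design} with $\theta'=\widehat\theta$.

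\item \textbf{Short moments vary freely.}
Use two letters in the unrestricted model and one letter in the aligned model. Now let $s\ge0$ be the largest integer for which $k_1=2\,\#\{w:|w|\le s\}$ is at most $k-1$. In the two models, $k_1$ equals $2^{s+2}-2$ and $2s+2$, respectively. In both, $2s+2\ge D_-$. The array $\mu=(\mu_w)_{|w|\le2s+1}$ lies in the linear space $\mathcal M$ defined by $\mu_{\bar w}=\mu_w^\top$, where $\bar w$ is the reversed word.

Index the coordinates of $\R^{k_1}$ by pairs $(w,j)$ with $|w|\le s$ and $j\in\{1,2\}$. Let $A$ be $3I$ plus the adjacency matrix of the edges $\{(w,j),(Aw,j)\}$, $|w|<s$. Define $B$ in the same way, or set $B=A$ in the aligned model. Let $u$ and $y$ be the two basis vectors with empty word. Then $A$ and $B$ are positive definite. By triangularity, the columns of $w(A,B)(u,y)$, $|w|\le s$, form a basis. Call the resulting moment array $\mu^0$.

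We realize every nearby $\mu\in\mathcal M$ by a truncated Gelfand--Naimark--Segal construction. The block matrices
\[
\Omega=(\mu_{\bar vw}),\qquad \Omega_A=(\mu_{\bar vAw}),\qquad \Omega_B=(\mu_{\bar vBw}),\qquad |v|,|w|\le s,
\]
are symmetric and positive definite. Let $E_w$ be block column $w$ of $\Omega^{1/2}$, and set
\[
A(\mu)=\Omega^{-1/2}\Omega_A\Omega^{-1/2},\qquad B(\mu)=\Omega^{-1/2}\Omega_B\Omega^{-1/2},\qquad (u,y)=E_\emptyset .
\]
For $|w|<s$, block column $w$ of $\Omega_A$ equals block column $Aw$ of $\Omega$. Hence $A(\mu)E_w=E_{Aw}$, and likewise for $B$. Every word of length at most $2s+1$ has the form $\bar vw$, $\bar vAw$ or $\bar vBw$, so this design has moment array $\mu$. Taking $F=A(\mu)^{1/2}$, $G=B(\mu)^{1/2}$ and $a=F^{-1}u$ gives parameters that are smooth in $\mu$. Write $\tau_1(\mu)$ for their target.

\item \textbf{Lower bound.}
Take the direct sum with a block of dimension $k-k_1\ge1$ in which $F=G=xI$ and $a=y=e_1$, and pad with zero rows. The new block has target $1/x$, and its moment array $g(x)$ is a polynomial in $x$. Moments and targets add over direct sums. On this family, the map to moments and target is therefore
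\[
(\mu,x)\mapsto\big(\mu+g(x),\ \tau_1(\mu)+1/x\big).
\]
Its Jacobian determinant at $(\mu^0,x)$ is $-x^{-2}-\nabla\tau_1(\mu^0)\cdot g'(x)$, which is nonzero for small $x>0$. So the map from the parameters to $(\mu,\tau)\in\mathcal M\times\R$ has a surjective differential at one point, and hence almost everywhere.

At such a parameter, the implicit function theorem gives a smooth curve $\theta_t$ in $\mathcal N$ along which $\mu$ is constant and $\tau$ increases by $t$. Only words of length at least $2s+2$ vary. By \eqref{e:scale}, $\dist(\theta_0,\theta_t)\lesssim t\nu^{-2s-2}$. Take $t$ to be a small multiple of $\min\{1,\nu^{2s+2}/\sqrt n\}$ and apply \eqref{e:lecam}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
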